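\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{pgfplots}
\usepackage{indentfirst}
\pgfplotsset{compat=1.15}
\newtheorem{thm}{Theorem}

\title{Curvature, Bayes' Theorem and a Short Proof of the Information Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balayla's information threshold $\phi_e$ is the prior at which the graph of the Bayesian posterior $\rho(\phi)$ bends most sharply. His theorem says that prior and posterior add up to 1 there, and that for a good classifier a larger prior adds little to the posterior. We obtain both assertions from one identity. If the classifier has true positive rate $a$ and false positive rate $c$, and $J=a-c$, then the curvature at every point of the graph is
\[
\kappa=\frac{2ac\,|J|}{\bigl[\,2ac+J^2(\phi+\rho-1)^2\,\bigr]^{3/2}}.
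\]
For $J\neq0$, this is largest exactly where $\phi+\rho=1$. The proof does not differentiate the curvature, and it reaches the relation $\phi_e+\rho_e=1$ without computing either term. It also shows that the maximum is global and unique, and that the posterior can rise beyond it by exactly $\phi_e$.
\end{abstract}

\section{Glossary of Notation}

We consider a hypothesis $H$ and a binary classification system (BCS), and write $E$ for the event that the system returns a positive result. Table 1 lists the symbols we need, most of which follow \cite{information}.

\begin{center}
\begin{tabular}{|l|c|l|}
\hline
\multicolumn{3}{|l|}{\textbf{Table 1. Notation}}\\ \hline
\textbf{Quantity} & \textbf{Symbol} & \textbf{Meaning}\\ \hline
True positive rate & $a$ & $P(E\mid H)$\\ \hline
True negative rate & $b$ & $P(\neg E\mid\neg H)$\\ \hline
False positive rate & $c$ & $1-b$\\ \hline
Youden's statistic & $J$ & $a+b-1=a-c$\\ \hline
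Positive likelihood ratio & $L$ & $a/c$\\ \hline
Prior & $\phi$ & $P(H)$\\ \hline
Posterior & $\rho=\rho(\phi)$ & $P(H\mid E)$\\ \hline
\end{tabular}
\end{center}

\section{Origins of the Information Threshold}

The threshold first appeared in medical screening, as the \emph{prevalence threshold} \cite{prevalence}. The relation $\rho_e+\phi_e=1$, where $\rho_e=\rho(\phi_e)$, is part of Theorem 1 of \cite{information}. The argument there has three stages: solve $d\kappa/d\phi=0$ (equations 16--22 of that paper), simplify the root with radical conjugates (24--30), and substitute it into $\rho(\phi)+\phi$ (34--39). The last stage can be shortened by adding the closed forms for $\phi_e$ and $\rho_e$ given in \cite{prevalence}, but those forms rest on the same critical-point calculation. Later papers quote them \cite{bounds,pretest}. The real work is therefore to locate the maximum of the curvature, and this is the step we simplify. No result of these papers is assumed below.

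\section{Bayes' Theorem}

Let $0<a,c\le1$ and $J\neq0$; the remaining cases, in which the graph is straight, are covered in Section \ref{straight}. Bayes' theorem reads
\begin{equation}\label{bayes}
\rho(\phi)=\frac{a\phi}{u},\qquad\text{where}\quad u=a\phi+c(1-\phi)=c+J\phi .
\end{equation}
The denominator $u=P(E)$ is positive for $0\le\phi\le1$. Since $u'=J$, we have
\begin{equation}\label{derivatives}
\rho'=\frac{ac}{u^2},\qquad \rho''=-\frac{2acJ}{u^3}.
\end{equation}
In particular, $\rho$ increases strictly from $\rho(0)=0$ to $\rho(1)=1$.

\section{Curvature of the $\rho(\phi)$ Curve}

We pair $u=c+J\phi$, which is linear in the prior, with $v=a-J\rho$, which is linear in the posterior. From $u\rho=a\phi$ and $a-c=J$ we get
\begin{equation}\label{pair}
uv=a(u-J\phi)=ac,\qquad u-v=J(\phi+\rho-1).
\end{equation}
Thus $\rho'=v/u$. The usual formula for the curvature of a graph, together with $u^2+v^2=2uv+(u-v)^2$, now gives
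\begin{equation}\label{curvature}
\boxed{\;\kappa=\frac{|\rho''|}{(1+\rho'^{\,2})^{3/2}}
=\frac{2ac\,|J|}{(u^2+v^2)^{3/2}}
=\frac{2ac\,|J|}{\bigl[\,2ac+J^2(\phi+\rho-1)^2\,\bigr]^{3/2}}\;}
\end{equation}

\section{The Threshold on the Bayesian Curve}

The only part of (\ref{curvature}) that varies is $(\phi+\rho-1)^2$. Along a given curve, then, the curvature depends only on the distance to the line $\phi+\rho=1$, and it falls as that distance grows (Figure 1).

\begin{center}
\begin{tikzpicture}
\begin{axis}[axis lines=left,xlabel=$\phi$,ylabel={$\rho(\phi)$},
xmin=0,xmax=1,ymin=0,ymax=1,width=5.5cm,height=5.5cm,scale only axis,
domain=0:1,samples=300,legend pos=outer north east]
\addplot[blue,thick]{81*x/(1+80*x)};
\addlegendentry{$L=81$}
\addplot[red,thick]{9*x/(1+8*x)};
\addlegendentry{$L=9$}
\addplot[brown,thick]{x/(9-8*x)};
\addlegendentry{$L=1/9$}
\addplot[black,dashed]{1-x};
\addlegendentry{$\phi+\rho=1$}
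\addplot[only marks,mark=*] coordinates {(0.1,0.9) (0.25,0.75) (0.75,0.25)};
\end{axis}
\end{tikzpicture}

\textbf{Figure 1.} Three Bayesian curves, with their thresholds marked.
\end{center}

The theorem of \cite{information} speaks of ``sufficiently adequate'' systems and of an increase that is not significant, without fixing numerical meanings in its statement. We allow any tolerance $\delta$ and determine exactly which systems meet it.

\begin{thm}
Let $0<a\le1$, $0\le b<1$ and $a+b\neq1$. The curvature of the graph of $\rho$ attains its maximum on $[0,1]$ at exactly one prior $\phi_e$, and
\begin{equation}\label{threshold}
\rho(\phi_e)+\phi_e=1,\qquad \phi_e=\frac{1}{1+\sqrt L}.
\end{equation}
For every prior $\phi\in[\phi_e,1]$,
\begin{equation}\label{gain}
0\le\rho(\phi)-\rho(\phi_e)\le\phi_e,
\end{equation}
and the upper bound is attained at $\phi=1$. Hence, for $0<\delta<1$, the gain in the posterior beyond the threshold never exceeds $\delta$ if and only if $L\ge(1/\delta-1)^2$.
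\end{thm}

\subsection{Proof of Theorem 1}

The sum $\phi+\rho(\phi)$ increases continuously and strictly from 0 to 2, so it equals 1 at exactly one prior $\phi_e$. By (\ref{curvature}), the curvature is greater there than anywhere else.

At this prior, (\ref{pair}) gives $u=v=\sqrt{ac}$. Equation (\ref{bayes}) becomes $1-\phi_e=\phi_e\sqrt L$, which completes (\ref{threshold}).

As $\phi$ runs from $\phi_e$ to 1, the posterior increases from $1-\phi_e$ to 1. This gives (\ref{gain}), with equality at $\phi=1$. Finally, $\phi_e\le\delta$ is equivalent to $\sqrt L\ge1/\delta-1$. \hfill\fbox{Q.E.D.}

\subsection{Why is the proof short?}

The equation $uv=ac$ says that the Bayesian curve is an arc of a rectangular hyperbola. The curvature of such a hyperbola is a classical subject (see, for example, \cite{kounovsky}), and finding its maximum from $u^2+v^2\ge2uv$ is a textbook device. The symmetry of curves with a constant odds ratio about the descending diagonal is also familiar, from ROC analysis \cite{moses}. We claim none of these ideas as new. Our contribution is to apply them to the threshold through the second identity in (\ref{pair}): the square left over in that inequality is $J^2(\phi+\rho-1)^2$. The condition for maximum curvature is then the very relation to be proved, so that no root has to be found, simplified or substituted to reach it.

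\subsection{What if the curve is straight?}\label{straight}

For the excluded parameters the curvature vanishes identically and singles out no prior. The sum relation still holds if the threshold is defined by $\phi_e=\sqrt c/(\sqrt a+\sqrt c)$, which is the formula in (\ref{threshold}).

If $a=c>0$, then $\rho(\phi)=\phi$ and $\phi_e=1/2$, the value tabulated in \cite{information}; both (\ref{threshold}) and (\ref{gain}) are immediate. If $c=0<a$, then $\rho\equiv1$ and $\phi_e=0$. If $a=0<c$, then $\rho\equiv0$ and $\phi_e=1$. In these two cases $\rho$ is extended to $\phi_e$ by continuity, and the gain beyond the threshold is zero. If $a=c=0$, a positive result never occurs and there is no posterior.

\subsection{How good must the BCS be?}

Three standards of adequacy are discussed in \cite{information}. The proof needs none of them, but Theorem 1 turns each into a bound on the largest gain $\phi_e$.

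\begin{enumerate}
\item \emph{The rates satisfy $a+b\ge1.5$.} Then $c\le a-\frac12\le a/2$, so $L\ge2$ and $\phi_e\le\sqrt2-1$. Equality holds at $a=1$, $b=1/2$, so this standard still permits a gain of about $0.41$.

\item \emph{Both rates are at least $0.9$.} Then $L\ge9$ and $\phi_e\le1/4$.

\item \emph{The area under the curve exceeds $\lambda$.} The square $[0,\phi_e]\times[1-\phi_e,1]$ lies on or above the curve, so $\phi_e<\sqrt{1-\lambda}$. The gain therefore tends to zero as $\lambda\to1$.
\end{enumerate}

For the level $\lambda=0.95$ suggested in \cite{information}, we can say more. The posterior $\rho=L\phi/(L\phi+1-\phi)$ increases with $L$, and at $L=64$ the area is
\[
\int_0^1\frac{64\phi}{1+63\phi}\,d\phi=\frac{64\,(63-\ln64)}{63^2}<\frac{64\cdot58.9}{3969}<0.95 .
\]
An area above $0.95$ thus forces $L>64$, and the gain is less than $1/9$.

\section{Implications and conclusion}

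Identity (\ref{curvature}) explains why the thresholds of all Bayesian curves lie on one line. It also links the two halves of Balayla's theorem: because $\rho_e=1-\phi_e$, the threshold prior is equal to the most that the posterior can still gain. Whether a gain of this size can be neglected depends on the cost of a wrong decision, which the geometry does not determine. Once a tolerance is chosen, the likelihood ratio alone tells us whether a system meets it.

\end{document}
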